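# Learning Many Truth Vectors under Any Symmetric Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Truth discovery estimates true values together with the reliabilities of their sources, by minimizing a weighted error over weights that obey a normalization constraint. The known approximation schemes for this model concern one truth vector and one particular normalization. We allow any number $k$ of truth vectors and any normalization that treats the sources symmetrically.

For $n$ sources with spread ratio $\Delta$ in any metric space, we compute in $n^{O(1+\log\Delta)}$ time a list of solutions, each with at most $k$ centers. For every choice of $k$ centers, some listed solution has its $i$-th smallest distance at most 20 times as large, for all $i$ at once. Hence every monotone, symmetric and homogeneous clustering objective given by a value oracle has a constant approximation, in quasi-polynomial time when $\Delta$ is polynomial.

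This includes ordered $k$-median with arbitrary nonnegative weights, for which we show that the exponent is optimal up to a constant factor under the Exponential Time Hypothesis. For general normalizations, the same hypothesis forces a factor $\Delta^{\Omega(1)}$ in the running time. For the entropy based geometric variance, we obtain a constant approximation in polynomial time.

*Keywords:* Truth Discovery, Clustering, Ordered Median, Spread Ratio, Approximation Algorithm

## 1. Introduction

When several sources report conflicting values, a good estimate should rely mostly on the accurate sources. Their accuracy, however, can only be judged against the unknown truth. Truth discovery breaks this circle by optimizing the estimate and the source weights together [2, 3]. Ding and Xu [1] turned one such model into a geometric problem and gave the first approximation scheme for it.

Their result rests on two modeling decisions. The first is that there is only one truth. If the reports concern $k$ objects and carry no labels, we also have to decide which report describes which object. The second is the constraint that normalizes the weights. It determines how far a reliable minority may outweigh the other sources, and different applications call for different constraints. Ding and Xu gave an entropy interpretation of one choice. In this paper we ask whether a quality guarantee depends on that choice at all.

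This question leads to a basic problem in clustering. An arbitrary normalization can make the objective sensitive to any of the sorted distances from the sources to the centers. We therefore need to approximate the *whole sorted distance vector* of an unknown solution, without opening an extra center or giving up a single source. We show how to do this within a constant factor.

### 1.1. Problem Formulation and Existing Approaches

Let $P=(p_1,\dots,p_n)$ be the sources, given as points of a metric space $(X,\mathrm{dist})$. Repeated points are allowed. The main example is $X=\mathbb R^d$ with $d$ arbitrary. Fix an integer $q\ge1$; the model of [1] has $q=2$.

**Definition 1 (Multi-Truth Discovery).** *A symmetric normalization is a nonempty set $\mathcal W\subseteq\mathbb R_{\ge0}^n$ that is closed under permutations of the coordinates. Given $k$, find $C\subseteq X$ with $1\le|C|\le k$ minimizing*

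$$\inf_{w\in\mathcal W}\ \sum_{i=1}^n w_i\,\mathrm{dist}(p_i,C)^q. \tag{1}$$

**Choice of the normalization.** The exponential normalization $\sum_i e^{-w_i}=1$ gives (1) a closed form, called the *entropy based geometric variance* when $q=2$.

**Lemma 1 ([1, 3]).** *Let $\ell_i=\mathrm{dist}(p_i,C)^2$ and $S=\sum_i\ell_i$. Under the exponential normalization with $q=2$, the value of (1) is $\sum_i\ell_i\ln(S/\ell_i)$, where terms with $\ell_i=0$ are zero.*

This normalization gives weight at least $\ln2$ to every source but one, so it cannot ignore even two gross outliers. Other choices can. The 0/1 vectors with a prescribed number of ones give $k$-means with outliers. The permutations of a fixed vector model several tiers of reliability with unknown membership. One may also take all probability vectors within a given divergence of the uniform one.

To treat these together, we write $D_1(C)\le\dots\le D_n(C)$ for the sorted values of $\mathrm{dist}(p_i,C)$, and $D(C)$ for this vector.

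**Definition 2 (Symmetric Objective).** *A symmetric objective of degree $q$ has the form $\Phi(D(C))$, where $\Phi\ge0$ and*

$$\Phi(x)\le\beta^q\,\Phi(y)\quad\text{whenever }\beta\ge1\text{ and }x\le\beta y\text{ coordinatewise}.$$

Every monotone function of $D(C)$ that is homogeneous of degree $q$ qualifies. In particular (1) does, since it equals $\inf_{w\in\mathcal W}\sum_iw_iD_i(C)^q$. So does every *ordered objective*

$$\sum_{i=1}^n w_iD_i(C)^q \tag{2}$$

with a fixed vector $w\ge0$. For $q=1$, this is the ordered $k$-median problem of location theory [6].

**Non-convexity.** Objective (1) is a concave function of the losses $\mathrm{dist}(p_i,C)^q$, and it puts the largest weights on the smallest distances. It can grow by an arbitrarily large factor if just one source fewer lies within a certain radius of the centers. It is therefore not enough to preserve the number of covered sources approximately or in expectation.

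**Existing Approaches.** For $k=1$ and the exponential normalization in $\mathbb R^d$, $(1+\epsilon)$-approximations appear in [1, 4]; the running time in [4] does not depend on the spread ratio. Li, Xu and Ye [5] study a different, probabilistic model, including a multi-truth version.

For arbitrary $k$, most work on (2) assumes that larger distances receive larger weights, which is the opposite of truth discovery. Under that assumption, Aouad and Segev [7] obtained a logarithmic ratio, and constant ratios followed in [8, 9]. Chakrabarty and Swamy [10] extended this to all monotone symmetric norms. Beyond norms, constant ratios are known for $k$-median and $k$-means with outliers [11, 12], and for monotone ordered weights combined with outliers [13]. With several coverage constraints, the method of [14] may open extra centers. Probabilistic tree embeddings [15] lose a logarithmic factor and control distances only in expectation.

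To our knowledge, no constant ratio was known for general objectives (1) or (2), even in quasi-polynomial time and with polynomial spread.

### 1.2. Preliminaries and Our Main Results

We assume that $k\le n$ and that the sources are not all equal. Let $L_{\min}$ and $L_{\max}$ be the smallest positive and the largest distance between sources, and let $\Delta=L_{\max}/L_{\min}$ be the spread ratio. For $Q\subseteq[n]=\{1,\dots,n\}$, define

$$\mathrm{cov}(Q,C,r)=|\{i\in Q:\mathrm{dist}(p_i,C)\le r\}|.$$

Thus $D_i(C)\le r$ if and only if $\mathrm{cov}([n],C,r)\ge i$.

All our algorithms are deterministic. Running times count arithmetic operations and evaluations of the objective, given the pairwise distances. In $\mathbb R^d$, computing these distances takes an additional $O(n^2d)$ time. Our results are as follows.

- **All symmetric objectives (Section 3).** In $n^{O(1+\log\Delta)}$ time, we compute one list that approximates every sorted distance vector within a factor 20. It contains a $20^q$-approximation for every symmetric objective, so the normalization may be chosen after the list is built. More generally, any ratio $\alpha\ge20^q$ takes $n^{O(1+\log\Delta/\log\alpha)}$ time.
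- **Lower bounds (Section 4).** Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor for ordered objectives and constant $\alpha$. For multi-truth discovery, ratio $O(\Delta^\epsilon)$ takes $n^{\Theta(1/\epsilon)}$ time for small constant $\epsilon$, and a constant ratio requires a factor $\Delta^{\Omega(1)}$.
- **Faster cases (Section 5).** The time becomes polynomial in $n$ and $\log\Delta$ for the entropy based geometric variance. It does so for every symmetric objective if a fixed small fraction of the sources may be discarded.

Our main tool is the *Balanced Net Lemma* of Section 2. It produces $n^3$ well-separated weighted subsets of the input such that, for every solution, one of them loses no coverage.

The greedy step in that lemma is the filtering procedure used for center problems with outliers [16, 17, 18]. There it is guided by a linear program, and [16] uses it to reduce several radii to a tree. We instead drive it by the update rule of Blackwell's approachability theorem [20], also used in herding [21]. The nets then do not depend on any solution, so they can be chosen separately at each scale. A different solution-independent reduction, for one radius and a constant number of colors, was given by Anegg, Vargas Koch and Zenklusen [19].

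## 2. Balanced Nets for One Scale

In this section, we fix a nonempty set $Q\subseteq[n]$ and a distance $s>0$.

**Definition 3.** *An $s$-net of $Q$ is a map $\sigma:Q\to Q$ such that $\mathrm{dist}(p_i,p_{\sigma(i)})\le s$ for all $i\in Q$, and $\mathrm{dist}(p_j,p_{j'})>s$ for all distinct $j,j'\in\sigma(Q)$. Its mass vector $\mu\in\mathbb Z^Q$ is given by $\mu_j=|\sigma^{-1}(j)|$.*

**Lemma 2.** *For any $u\in\mathbb R^Q$, an $s$-net with $\langle u,\mu\rangle\ge\langle u,\mathbf 1\rangle$ can be found in $O(n^2)$ time.*

*Proof.* While some index is unassigned, take an unassigned $j$ with the largest $u_j$. Set $\sigma(i)=j$ for every unassigned $i$ with $\mathrm{dist}(p_i,p_j)\le s$, including $j$ itself. The result is an $s$-net with $u_{\sigma(i)}\ge u_i$ for all $i$. Summing over $i$ gives the inequality. □

Algorithm 1 applies this step repeatedly. It always gives priority to the sources that have received the least mass so far.

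> **Algorithm 1** Balanced nets
>
> **Input:** $Q\subseteq[n]$ and $s>0$.
>
> 1. Set $u^{0}=0$ and $T=n^3$.
> 2. For $\tau=1,\dots,T$:
>    - (a) apply Lemma 2 to $u^{\tau-1}$, obtaining a net $\sigma^\tau$ with mass vector $\mu^\tau$;
>    - (b) set $u^\tau=u^{\tau-1}+\mathbf 1-\mu^\tau$.
> 3. Output $\sigma^1,\dots,\sigma^T$.

**Lemma 3 (Balanced Net Lemma).** *Algorithm 1 takes $O(n^5)$ time. For every $A\subseteq Q$,*

$$\Big|\,\frac1T\sum_{\tau=1}^T|(\sigma^\tau)^{-1}(A)|-|A|\,\Big|<1. \tag{3}$$

*In particular, some output net $\sigma$ satisfies $|\sigma^{-1}(A)|\ge|A|$.*

*Proof.* A mass vector is nonnegative and sums to $|Q|$, so

$$\|\mathbf 1-\mu^\tau\|^2=\|\mu^\tau\|^2-|Q|<n^2.$$

Lemma 2 gives $\langle u^{\tau-1},\mathbf 1-\mu^\tau\rangle\le0$. Hence $\|u^\tau\|^2<\|u^{\tau-1}\|^2+n^2$, and $\|u^T\|<n\sqrt T$.

Since $u^T=T\mathbf 1-\sum_\tau\mu^\tau$, the left side of (3) equals $|\sum_{i\in A}u_i^T|/T$. By the Cauchy–Schwarz inequality, this is less than $\sqrt n\cdot n/\sqrt T=1$.

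It follows that some net has $|\sigma^{-1}(A)|>|A|-1$. Both sides are integers, which gives the last claim. The running time follows from Lemma 2. □

## 3. A Constant Approximation for All Symmetric Objectives

Fix radii $0<r_1<\dots<r_M$ with $r_{t+1}\ge4r_t$, and nonempty sets $Q_1,\dots,Q_M\subseteq[n]$. In the main application, every $Q_t$ is $[n]$.

**Synopsis.** Let $C^*$ be an unknown solution. At each radius, Lemma 3 supplies a net on which $C^*$ covers at least as much mass as it covers in the input. We guess one such net per radius. Since the nets are well separated, their points can be arranged in a forest in which every center corresponds to a path. Dynamic programming then finds $k$ paths that meet all $M$ coverage requirements.

### 3.1. Forest Lemma

For each $t$, let $\sigma_t$ be a $3r_t$-net of $Q_t$. Create a *node* $v=(t,j)$ of *level* $t$ for each $j\in\sigma_t(Q_t)$. It has position $p(v)=p_j$, radius $r(v)=r_t$ and mass $|\sigma_t^{-1}(j)|$. A point $c\in X$ *touches* $v$ if $\mathrm{dist}(c,p(v))\le r(v)$.

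**Lemma 4 (Forest Lemma).** *In time polynomial in $n$ and $M$, the nodes can be arranged in a rooted forest with the following properties. For $c\in X$, let $\pi(c)$ consist of the node of lowest level touched by $c$ and all its ancestors; let $\pi(c)=\emptyset$ if $c$ touches no node. Then:*

1. *every node touched by $c$ belongs to $\pi(c)$;*
2. *$\mathrm{dist}(c,p(v))\le2r(v)$ for every $v\in\pi(c)$;*
3. *some input point $c'$ satisfies $\pi(c)\subseteq\pi(c')$.*

*Proof.* Call two nodes $u,v$ *adjacent* if $\mathrm{dist}(p(u),p(v))\le r(u)+r(v)$. Distinct nodes of the same level are never adjacent.

We insert the levels in increasing order. When level $t$ is inserted, consider each existing tree. If it contains a node adjacent to a new node $x$, its root becomes a child of $x$. We show by induction that this rule is unambiguous, and that

$$\mathrm{dist}(p(u),p(v))+r(u)\le2r(v)\quad\text{for every }u\text{ in the subtree of }v. \tag{4}$$

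Let $u,u'$ be nodes of an existing tree with root $v$. Applying (4) to both gives

$$r(u)+\mathrm{dist}(p(u),p(u'))+r(u')\le4r(v)\le r_t. \tag{5}$$

Suppose that $u$ and $u'$ are adjacent to new nodes $x$ and $x'$, respectively. Then (5) gives $\mathrm{dist}(p(x),p(x'))\le3r_t$, so $x=x'$. Thus the rule is unambiguous. Moreover, if $u$ is adjacent to $x$, then every $u'$ in the same tree satisfies

$$\mathrm{dist}(p(x),p(u'))+r(u')\le r_t+r(u)+\mathrm{dist}(p(u),p(u'))+r(u')\le2r_t.$$

This maintains (4).

By construction, of two adjacent nodes the lower is a descendant of the higher. The nodes touched by $c$ are pairwise adjacent, so the lowest one is unique and property 1 holds. Call this node $u$. Property 2 follows from (4) and $\mathrm{dist}(c,p(u))\le r(u)$.

For property 3, take $c'=p(u)$. It touches $u$, so $\pi(c')$ contains $u$ and all its ancestors. If $\pi(c)$ is empty, any input point will do. □

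For a finite set $C\subseteq X$, let $F_t(C)$ be the total mass of the level-$t$ nodes in $\bigcup_{c\in C}\pi(c)$. Also let

$$A_t(C)=\{i\in Q_t:\mathrm{dist}(p_i,C)\le r_t\}.$$

**Lemma 5.** *For every $C$ and $t$,*

$$|\sigma_t^{-1}(A_t(C))|\le F_t(C)\le\mathrm{cov}(Q_t,C,5r_t).$$

*Proof.* A node $(t,j)$ with $j\in A_t(C)$ is touched by a point of $C$. Property 1 then gives the first inequality. A source counted in $F_t(C)$ is within $3r_t$ of its node, and by property 2 that node is within $2r_t$ of $C$. This gives the second inequality. □

### 3.2. The Algorithm Using Balanced Nets

The *signature* of a set $C\subseteq P$ is the vector $(|C|,F_1(C),\dots,F_M(C))$.

**Lemma 6.** *Given the forest, all signatures with $|C|\le k$, together with one set attaining each, can be computed in $n^{O(M)}$ time.*

*Proof.* Attach each distinct input point $c$ as a new leaf below the lowest node of $\pi(c)$, or as an isolated vertex if $\pi(c)=\emptyset$. A node then contributes its mass exactly when a chosen leaf lies below it.

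For each subtree, we compute the attainable signatures, counting only the leaves and nodes of that subtree. A new leaf has two signatures, according to whether it is chosen. At a node of level $t$, we combine its children one at a time, forming all sums of their signatures and dropping those with more than $k$ centers. We then add the mass of the node to the coordinate $F_t$ of every signature with at least one center. The roots are combined in the same way.

Each table has at most $(n+1)^{M+1}$ entries and stores one set per entry. There are $O(nM)$ combination steps. □

> **Algorithm 2** Coverage at all scales
>
> **Input:** $P$, $k$, radii with $r_{t+1}\ge4r_t$, and sets $Q_1,\dots,Q_M$.
>
> 1. For each $t$, run Algorithm 1 on $Q_t$ with $s=3r_t$.
> 2. For each way of choosing one of the resulting nets per level:
>    - (a) build the forest of Lemma 4;
>    - (b) apply Lemma 6, and record one set for each signature with $1\le|C|\le k$.
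> 3. Output all recorded sets.

**Theorem 1.** *Algorithm 2 takes $n^{O(M)}$ time. For every $C^*\subseteq X$ with $1\le|C^*|\le k$, it outputs a nonempty set $C\subseteq P$ with $|C|\le k$ and*

$$\mathrm{cov}(Q_t,C,5r_t)\ge\mathrm{cov}(Q_t,C^*,r_t)\qquad\text{for all }t. \tag{6}$$

*Proof.* Step 2 has $n^{3M}$ iterations, which gives the running time.

By Lemma 3, each level has a net $\sigma_t$ with $|\sigma_t^{-1}(A_t(C^*))|\ge|A_t(C^*)|$. Consider the iteration that chooses these nets. By property 3 of Lemma 4, there is a set $C'\subseteq P$ with $1\le|C'|\le k$ and $F_t(C')\ge F_t(C^*)$ for all $t$. The algorithm records a set $C$ with the same signature as $C'$. Lemma 5 now gives

$$\mathrm{cov}(Q_t,C,5r_t)\ge F_t(C)\ge F_t(C^*)\ge|A_t(C^*)|,$$

which is (6). □

It remains to pass from coverage to sorted distances. The next lemma shows that each rank needs only one radius.

**Lemma 7.** *Suppose that $5r_1<L_{\min}$, $r_M\ge L_{\max}$, and $r_{t+1}\le\lambda r_t$ for all $t<M$. Given $C^*$ and a rank $i$, let $t(i)$ be the least $t$ with $r_t\ge D_i(C^*)$, or $M$ if there is none. If a nonempty set $C\subseteq P$ satisfies (6) for $t=t(i)$ and $Q_t=[n]$, then $D_i(C)\le5\lambda D_i(C^*)$.*

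*Proof.* If $D_i(C^*)>r_M$, then $D_i(C)\le L_{\max}<D_i(C^*)$. Otherwise, (6) gives $D_i(C)\le5r_t$ for $t=t(i)$.

If $t=1$, then $D_i(C)<L_{\min}$, and so $D_i(C)=0$ because $C\subseteq P$. If $t>1$, then $5r_t\le5\lambda r_{t-1}<5\lambda D_i(C^*)$. □

We can now prove our main result.

**Theorem 2.** *For every $\lambda\ge4$, one can compute in $n^{O(1+\log\Delta/\log\lambda)}$ time a list of subsets of $P$, each of size at most $k$, with the following property. For every $C^*\subseteq X$ with $1\le|C^*|\le k$, some listed set $C$ satisfies*

$$D_i(C)\le5\lambda\,D_i(C^*)\qquad\text{for all }i\in[n].$$

*The best listed set is a $(5\lambda)^q$-approximation for any symmetric objective of degree $q$. In particular, multi-truth discovery under any symmetric normalization, and every ordered objective, has a $20^q$-approximation in $n^{O(1+\log\Delta)}$ time.*

*Proof.* Run Algorithm 2 with $Q_t=[n]$ and

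$$r_t=\lambda^{t-1}L_{\min}/6,\qquad t=1,\dots,M, \tag{7}$$

where $M$ is the least index with $r_M\ge L_{\max}$. Then $M=O(1+\log\Delta/\log\lambda)$. Theorem 1 and Lemma 7 give the bound for all ranks, and Definition 2 gives the approximation ratio. □

A constant loss is unavoidable in general metrics. The $k$-center objective $D_n(C)$ is NP-hard to approximate within any factor below 2, even when $\Delta=2$ [22].

The same method applies when the sources belong to a few known classes.

**Corollary 1.** *Suppose that the sources are partitioned into $g$ nonempty classes. In $n^{O(g+\log\Delta)}$ time, one can compute a list as in Theorem 2 whose guarantee holds for the sorted distances of all classes simultaneously, with factor $5\cdot4^g$.*

*Proof.* Use the radii $r_t=4^{t-g}L_{\min}/6$, stopping once $g$ of them are at least $L_{\max}$. Let the sets $Q_t$ run cyclically through the classes. The radii of any one class satisfy the assumptions of Lemma 7 with $\lambda=4^g$, and the proof of that lemma applies to the sources of this class. □

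For constant $g$ and polynomial $\Delta$, this gives a quasi-polynomial constant approximation for $k$-means with a separate outlier budget for each class. It uses at most $k$ centers and respects every budget.

**Remark 1.** Theorems 1 and 2 also hold when both $C$ and $C^*$ must lie in a given finite set $Y\subseteq X$. In Lemma 6, attach the points of $Y$ as the leaves; property 3 of Lemma 4 is then unnecessary. Define $L_{\min}$ and $L_{\max}$ using the distances between $P$ and $Y$. The running time grows by a factor polynomial in $|Y|$.

## 4. Lower Bounds on the Time Complexity

In this section, we show that the spread ratio cannot be removed from the running time, even on the real line. By the sparsification lemma [23], ETH implies that for some $\eta_0>0$, no deterministic algorithm decides 3-SAT in $O(2^{\eta_0N})$ time, where $N$ is the number of variables plus clauses.

We first compress a formula into a few covering inequalities, using the standard tools of digit packing and error-correcting codes. The proof is in the Appendix.

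**Lemma 8.** *There is a constant $\delta\in(0,1)$ with the following property. Given a 3-SAT formula of size $N$ and an integer $1\le m\le N$, let $U=m\,6^{\lceil3N/m\rceil}$. In polynomial time, one can compute positive integers $k\le2N$ and $M=O(m)$, and integers $a_{t,j}\in[0,U]$ and $b_t\in[0,kU]$ for $t\in[M]$ and $j\in[2k]$, such that:*

1. *if the formula is satisfiable, some $J\subseteq[2k]$ of size $k$ has $\sum_{j\in J}a_{t,j}\ge b_t$ for all $t$;*
2. *otherwise, every $J\subseteq[2k]$ of size $k$ violates at least $\delta M$ of these inequalities.*

We now assign one distance scale to each inequality. Fix an integer $\lambda\ge4$, and put

$$h_{0,j}=4U,\qquad h_{t,j}=(4+2t)U+a_{t,j}\quad(t\in[M]).$$

For each $j\in[2k]$, we build a group of sources on the line. It has $h_{0,j}$ sources at its *core* $z_j=4j\lambda^{M+1}$, and $h_{t,j}-h_{t-1,j}$ sources at $z_j+\lambda^t$ for each $t\in[M]$. Every location other than a core holds between $U$ and $3U$ sources.

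The number of sources does not depend on $\lambda$, and

$$kU\le n\le2k(5+2M)U,\qquad\Delta\le8k\lambda^M. \tag{8}$$

Define the ranks $\rho_0=4kU$ and $\rho_t=(4+2t)kU+b_t$ for $t\in[M]$. They satisfy $\rho_0<\rho_1<\dots<\rho_M\le n$.

**Lemma 9.** *If the formula is satisfiable, some set $C$ of $k$ centers has $D_{\rho_0}(C)=0$ and $D_{\rho_t}(C)\le\lambda^t$ for all $t\in[M]$. Otherwise, every $C\subseteq\mathbb R$ with $1\le|C|\le k$ has either $D_{\rho_0}(C)>1$, or $D_{\rho_t}(C)\ge\lambda^{t+1}/2$ for at least $\delta M$ indices $t\in[M]$.*

*Proof.* In the satisfiable case, take the cores indexed by the set $J$ of Lemma 8. They contain $\rho_0$ sources and have $\sum_{j\in J}h_{t,j}\ge\rho_t$ sources within distance $\lambda^t$.

In the other case, suppose that $D_{\rho_0}(C)\le1$. Distinct locations are at least 4 apart, so each center is within distance 1 of at most one location. To cover $4kU$ sources in this way, the centers must lie within distance 1 of $k$ distinct cores. Let $J$ index these cores.

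Let $t$ be the index of an inequality violated by $J$. Exactly $\sum_{j\in J}h_{t,j}<\rho_t$ sources are at distance less than $\lambda^{t+1}$ from these cores. Hence $D_{\rho_t}(C)\ge\lambda^{t+1}-1\ge\lambda^{t+1}/2$. □

**Theorem 3.** *Assume ETH and fix $q$. There is a constant $\eta>0$ such that the following hold for deterministic algorithms, even for sources on the real line.*

1. *For every constant $\alpha\ge2$, ordered objectives have no $\alpha$-approximation in $n^{\eta\log\Delta/\log\alpha+O(1)}$ time. They also have none in $O(n^{\eta\log n})$ time, even when $\Delta\le n^{O(\log\alpha)}$.*
2. *Consider multi-truth discovery where $\mathcal W$ consists of the permutations of one given vector. It has no $n$-approximation in $\Delta^\eta n^{O(1)}$ time. For every sufficiently small constant $\epsilon>0$, it has no $O(\Delta^\epsilon)$-approximation in $O(n^{\eta/\epsilon})$ time.*

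*Proof.* By (8), $\log n=\Theta(N/m)+O(\log N)$. Each instance below can be written down in $n^{O(1)}$ time.

For part 1, set $w_{\rho_0}=M\lambda^q$ and $w_{\rho_t}=\lambda^{-qt}$ for $t\in[M]$. All other weights are zero. By Lemma 9, the optimum of (2) is at most $M$ in the satisfiable case, and at least $\delta M\lambda/2$ otherwise. With $\lambda=\lceil3\alpha/\delta\rceil$, an $\alpha$-approximation therefore decides the formula.

Take $m=\lceil\sqrt N\rceil$. Then

$$\log n=\Theta(\sqrt N),\qquad\log\Delta=O(\sqrt N\log\alpha),$$

with absolute constants. Both stated running times are $2^{O(\eta N)+o(N)}$, which contradicts ETH for small $\eta$.

For part 2, define

$$w_i=\begin{cases}\lambda^q,&i\le\rho_0,\\ \lambda^{-qt},&\rho_{t-1}<i\le\rho_t,\ t\in[M],\\ 0,&i>\rho_M.\end{cases}$$

Let $\mathcal W$ be the set of permutations of $w$. Since $w$ is nonincreasing, the rearrangement inequality shows that (1) equals $\sum_iw_iD_i(C)^q$. By Lemma 9, the optimum is at most $n$ in the satisfiable case, and at least $\lambda/2$ otherwise. With $\lambda=4n^2$, an $n$-approximation decides the formula. Also, (8) gives $\Delta\le n^{\kappa m}$ for an absolute constant $\kappa$.

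Taking $m=\lceil\sqrt N\rceil$ gives $n=2^{O(\sqrt N)}$ and $\Delta=2^{O(N)}$, which proves the first claim. Taking $m=\lfloor1/(2\kappa\epsilon)\rfloor$ gives $\Delta^\epsilon\le\sqrt n$ and $n=2^{O(\epsilon N)}$ for large $N$. The formula would then be decided in $2^{O((\eta+\epsilon)N)}$ time, which proves the second claim. □

Theorem 2 matches part 1 for $\alpha\ge20^q$, by taking $\lambda=\alpha^{1/q}/5$. It matches the last claim of part 2 by taking $\lambda=\max\{4,\Delta^{\epsilon/q}\}$.

## 5. Improving the Time Complexity

The exponent in Theorem 2 is proportional to the number of radii whose coverage we track. In this section, we reduce that number for several families of objectives. Throughout, $r_1,\dots,r_M$ are the radii (7) with $\lambda=4$, so $M=O(\log(2\Delta))$.

**Theorem 4.** *For a nonempty set of ranks $I\subseteq[n]$, a list with the guarantee $D_i(C)\le20D_i(C^*)$ for all $i\in I$ can be computed in $(nM)^{O(|I|)}$ time.*

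*Consequently, for every symmetric objective and every $\epsilon\in(0,1)$, one can find in $(nM)^{O(1/\epsilon)}$ time at most $k$ centers whose value, after the $\lfloor\epsilon n\rfloor$ largest distances are replaced by zero, is at most $20^q$ times the original optimum.*

*Proof.* Run Algorithm 2 on every nonempty set of at most $|I|$ radii. One of these sets is $\{r_{t(i)}:i\in I\}$, and Lemma 7 applies to it.

For the second claim, let $s=\lfloor\epsilon n\rfloor$, and let $I$ consist of the multiples of $s+1$ in $[n]$. Then $|I|\le1/\epsilon$. For each $i\le n-s$, the interval $[i,i+s]$ contains a rank of $I$, so $D_i(C)\le20D_{i+s}(C^*)$. The modified sorted vector $(0,\dots,0,D_1(C),\dots,D_{n-s}(C))$ is therefore at most $20D(C^*)$. We return the listed set with the smallest modified value. □

As with the Log-Partition of [1], a bound on the range of the weights also helps.

**Theorem 5.** *Suppose that the positive entries of each $w\in\mathcal W$ are within a known factor $\Gamma$ of each other. Then multi-truth discovery has a $(20^q+5^q)$-approximation in $M\cdot n^{O(\log(n\Gamma))}$ time. The same holds for an ordered objective whose weights satisfy this condition.*

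*Proof.* Let $h=\lceil\log_4(n\Gamma)\rceil+1$. For every $t\in[M]$, run Algorithm 2 on the radii $r_{t_0},\dots,r_t$, where $t_0=\max\{1,t-h\}$.

Fix $C^*$ and an admissible vector $w\ne0$, indexed by rank. Let $i_0$ be the largest rank of positive weight, and let $R=D_{i_0}(C^*)$. Consider the set $C$ guaranteed by the run with $t=t(i_0)$.

For $i\le i_0$ with $t(i)\ge t_0$, Lemma 7 gives $D_i(C)\le20D_i(C^*)$. If instead $t(i)<t_0$, then $t_0=t-h$ and $r_{t-1}<R$. Thus (6) gives

$$D_i(C)\le5r_{t_0}\le5R/(n\Gamma).$$

These ranks have total weight at most $n\Gamma w_{i_0}$, so they contribute at most $5^qw_{i_0}R^q$. Hence

$$\sum_iw_iD_i(C)^q\le(20^q+5^q)\sum_iw_iD_i(C^*)^q.$$

Taking the infimum over $C^*$ and $w$ completes the proof. □

Finally, we return to the objective of [1]. It can be replaced by a sum over the sources, and for such a sum it suffices to examine $n^3$ forests. The proof is in the Appendix.

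**Theorem 6.** *For arbitrary $k$ and in any metric space, minimizing the entropy based geometric variance has an $O(1)$-approximation in time polynomial in $n$ and $\log(2\Delta)$.*

**Remark 2.** For ordered objectives, Theorems 2 and 3 determine, under ETH, the time needed for a sufficiently large constant ratio, up to a constant factor in the exponent. For objectives of the form (1) at a constant ratio, they leave a gap between $\Delta^{\Omega(1)}$ and $n^{O(1+\log\Delta)}$. We do not know whether time polynomial in $n$ and $\Delta$ suffices for every symmetric normalization.

## 6. Appendix

### 6.1. Proof of Lemma 8

Add two slack variables per clause, and let $k\le2N$ be the resulting number of variables. Introduce a 0/1 unknown for each variable and another for its negation, and require each such pair to sum to 1. For each clause, require its literals and its two slack variables to sum to 3.

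This system has $2k$ unknowns and at most $3N$ equations. It has a 0/1 solution exactly when the formula is satisfiable, and every 0/1 solution has exactly $k$ ones.

Split the equations into $m$ blocks of at most $\lceil3N/m\rceil$ equations. In each block, add the equations with multipliers $1,6,6^2,\dots$. On 0/1 vectors, both sides of each original equation lie in $\{0,\dots,5\}$, so there are no carries. We obtain $m$ equations $Bx=e$ with the same 0/1 solutions, whose entries are nonnegative and less than $6^{\lceil3N/m\rceil}$.

We use the following consequence of Justesen's construction [24]. There is a constant $\delta\in(0,1/2)$ such that, for every $m$, one can construct in polynomial time a 0/1 matrix $G$ with $m$ columns and $K=O(m)$ rows, for which $Gy$ has at least $2\delta K$ nonzero entries over $\mathbb F_2$ whenever $y\in\mathbb F_2^m$ is nonzero.

The same bound holds over the integers. To see this, divide a nonzero integer vector by the largest power of 2 dividing all its entries, and reduce modulo 2. Hence a 0/1 vector that does not solve $Bx=e$ violates at least $2\delta K$ equations of $GBx=Ge$. All entries of this last system lie in $[0,U]$.

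Let $M=2K$, and for $s\in[K]$ define

$$a_{2s-1,j}=(GB)_{s,j},\qquad b_{2s-1}=(Ge)_s,$$

$$a_{2s,j}=U-(GB)_{s,j},\qquad b_{2s}=kU-(Ge)_s.$$

Let $x$ be the indicator vector of a set $J$ of size $k$. If equation $s$ holds, so do both of its inequalities. If it fails, one of them fails. Since $2\delta K=\delta M$, both claims follow. □

### 6.2. Proof of Theorem 6

We first treat sums over the sources. Constant ratios for such sums can also be obtained by primal–dual methods (compare [9]). We give a short proof from Lemma 3.

**Lemma 10.** *Let $\psi$ be nondecreasing, with $\psi(0)=0$ and $\psi(\beta x)\le\beta^2\psi(x)$ for $\beta\ge1$. Given a nonempty $Q\subseteq[n]$ and $c_0\in P$, the minimum of*

$$\Psi(C)=\sum_{i\in Q}\psi(\mathrm{dist}(p_i,C))$$

*over sets $C\subseteq P$ with $c_0\in C$ and $|C|\le k$ can be approximated within a factor 800, in time polynomial in $n$ and $\log(2\Delta)$.*

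*Proof.* Use the radii (7) with $\lambda=4$, and let $Q_t=Q$. For each $\tau\le n^3$, build the forest that uses the $\tau$-th net of Algorithm 1 at every level.

Put $\gamma_1=\psi(5r_2)$ and $\gamma_t=\psi(5r_{t+1})-\psi(5r_t)$ for $1<t<M$. Define the forest cost

$$\Psi_\tau(C)=\sum_{t<M}\gamma_t\,(|Q|-F_t(C)).$$

A distance of at most $5r_1$ is zero. A source at a distance in $(5r_t,5r_{t+1}]$ costs at most $\gamma_1+\dots+\gamma_t$. Lemma 5 therefore gives

$$\Psi(C)\le\sum_{t<M}\gamma_t\big(|Q|-\mathrm{cov}(Q,C,5r_t)\big)\le\Psi_\tau(C).$$

In the other direction, let $B_t=Q\setminus A_t(C)$. Lemma 5 gives $|Q|-F_t(C)\le|\sigma_t^{-1}(B_t)|$. The average of the right side over $\tau$ is zero if $B_t$ is empty. Otherwise, by (3), it is less than $|B_t|+1\le2|B_t|$.

A source at a distance $x\in(r_t,r_{t+1}]$ belongs to exactly $B_1,\dots,B_t$, and $\gamma_1+\dots+\gamma_t\le\psi(20x)\le400\psi(x)$. Thus the average of $\Psi_\tau(C)$ over $\tau$ is at most $800\Psi(C)$.

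Each $\Psi_\tau$ can be minimized exactly by the recursion of Lemma 6. We force the leaf $c_0$ to be chosen, and keep only the largest value of $\sum_t\gamma_tF_t$ for each subtree and each number of centers. This takes polynomial time, and the best result over all $\tau$ has the claimed ratio. □

We now prove Theorem 6. Moving each center to its nearest input point at most doubles every distance. At the cost of a factor 4, we may therefore compete with the best set $C^*\subseteq P$.

Let $\ell_i^*=\mathrm{dist}(p_i,C^*)^2$ and $S^*=\sum_i\ell_i^*$, and let $E$ be the objective value of $C^*$. If $S^*=0$, there are at most $k$ distinct sources and we output all of them. Otherwise,

$$L_{\min}^2\le S^*+E\le n(1+\ln n)L_{\max}^2.$$

By enumeration, we guess an index $a$ maximizing $\ell_a^*$, its nearest center $c_0\in C^*$, and a number $\nu\in[S^*+E,\,2(S^*+E)]$. Apply Lemma 10 with $Q=[n]\setminus\{a\}$ and

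$$\psi(x)=x^2\ln(e+\nu/x^2),\qquad\psi(0)=0.$$

The function $\psi(x)/x^2$ is nonincreasing. The derivative of $\ell\ln(e+\nu/\ell)$ is $\ln(e+\nu/\ell)-\nu/(e\ell+\nu)>0$. Hence $\psi$ meets the assumptions of the lemma.

Every $i\ne a$ has $\ell_i^*\le S^*/2$, so Lemma 1 gives $\sum_{i\ne a}\ell_i^*\le E/\ln2$. Also, whenever $\ell_i^*>0$,

$$e+\frac{\nu}{\ell_i^*}\le\frac{S^*}{\ell_i^*}\cdot5\Big(1+\frac E{S^*}\Big).$$

Taking logarithms and summing yields

$$\Psi(C^*)\le E+\frac{\ln5}{\ln2}E+E\le5E.$$

The returned set $C$ therefore satisfies $\Psi(C)\le4000E$.

Let $\ell_i=\mathrm{dist}(p_i,C)^2$ and $R=\sum_{i\ne a}\ell_i$, so that $R\le\Psi(C)$. Since $c_0\in C$, we have $\ell_a\le\ell_a^*\le\nu$, and hence $S=\ell_a+R\le4001\nu$. Using $\ell_a\ln(S/\ell_a)\le R$, we conclude that

$$\sum_i\ell_i\ln\frac S{\ell_i}\le R+\Psi(C)+R\ln4001=O(E).$$

There are $O(n^2\log(n\Delta))$ guesses. Returning the best solution over all of them proves the theorem. □
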